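\documentclass{article}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sn}{\mathbb{S}^n}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}_\mu}
\newcommand{\Lv}{\mathcal{L}_\mu}
\newcommand{\tp}{^\top}
\newcommand{\hH}{\widehat H}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defin}[theo]{Definition}
\newtheorem{assumpt}[theo]{Assumption}
\newtheorem{rem}[theo]{Remark}
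\numberwithin{equation}{section}

\title{A Rational Envelope for Nonconvex Semidefinite Optimization\\ from One Cholesky Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a smooth nonconvex function over $\{X\succeq0: c(X)=0\}$. The forward-backward semi-envelope of Hu, Liu, Toh and Xiao removes the semidefinite constraint exactly, but each evaluation requires an eigendecomposition. We construct a semi-envelope with one additional scalar variable in which the eigendecomposition is replaced by one Cholesky factorization and a fixed number of matrix products. Suppose that the feasible set is compact and nondegenerate and that the envelope parameter is small. We prove that, near the feasible set, the gradient of this envelope bounds the KKT residual linearly, so that no spurious stationary point arises. Its stationary points there are exactly the strictly complementary KKT points, at which local minimality and second-order conditions are preserved. The other KKT points lie on the boundary of its open domain and are limits of points with vanishing gradient. Without equality constraints, and for objectives with bounded Hessian, the error bound is global and its constants do not depend on the dimension. In the compact nondegenerate case, a Hessian-free gradient method finds an $\varepsilon$-stationary point with $\mathcal O(\varepsilon^{-2})$ factorizations if all KKT points are strictly complementary, and with $\mathcal O(\varepsilon^{-7})$ otherwise. Finally, over the semidefinite cone of order $n$, every exact algebraic reformulation with $k\le n$ sign tests has at least $2^{n-k}$ global minimizers on some strongly convex instance. In this sense the $n$ pivot tests of one Cholesky factorization are necessary.
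\end{abstract}

\section{Introduction}

Let $\E$ be a subspace of the symmetric $n\times n$ matrices $\Sn$ that contains the identity $I$ and the square of each of its elements. The main examples are $\Sn$ itself and the spaces of block diagonal or diagonal matrices. This paper concerns the problem
\begin{equation}\tag{NCP}\label{NCP}
\begin{aligned}
\min_{X\in\E}\quad & f(X)\\
\text{s. t.}\quad & X\in\X:=\{X\in\E: X\succeq0\},\qquad X\in\M:=\{X\in\E: c(X)=0\}.
\end{aligned}
\end{equation}
We write $\mathrm{lin}(\mathcal T_\X(X))$ for the largest subspace in the tangent cone of $\X$ at $X$. Most of our results use the following conditions.

\begin{assumpt}\label{A}
\begin{enumerate}
\item The mappings $f:\E\to\R$ and $c:\E\to\R^p$ are three times continuously differentiable.
\item The feasible set $\K:=\X\cap\M$ is nonempty and compact.
\item The constraints are nondegenerate: $\nabla c(X)\tp\mathrm{lin}(\mathcal T_\X(X))=\R^p$ for every $X\in\K$.
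\end{enumerate}
\end{assumpt}

This model contains linear and nonlinear semidefinite programs in standard form, as well as problems on a manifold with an additional semidefinite or nonnegativity constraint.

An envelope replaces a constraint by a single smooth function, which can then be passed to a solver that knows nothing about that constraint. For a convex constraint alone, the forward-backward envelope \cite{PB,STP} does this. Hu, Liu, Toh and Xiao \cite{HLTX} recently showed how to remove a compact convex constraint while keeping a nonconvex constraint $X\in\M$. They correct the gradient by means of a projective mapping $Q$, a notion introduced in \cite{XTWT}. We use the variant
\begin{equation}\label{eq:G}
\begin{gathered}
Q(X)D:=XD+DX,\qquad G(X):=J(X)\nabla f(X),\\
J(X):=\mathrm{Id}-\nabla c(X)\big(\nabla c(X)\tp Q(X)\nabla c(X)\big)^{-1}\nabla c(X)\tp Q(X).
\end{gathered}
\end{equation}
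(For the semidefinite cone, \cite{HLTX} builds $Q$ from $X^2$ and regularizes the inverse.) With $S=\mu G(X)$, their forward-backward semi-envelope takes the form
\begin{equation}\label{eq:FB}
\begin{aligned}
\psi^{\rm FB}_\mu(X)&:=\min_{T\in\X}\ f(X)+\inner{G(X),T-X}+\frac1{2\mu}\norm{T-X}^2\\
&\ =f(X)+\frac1{2\mu}\big(\norm{(S-X)_+}^2-\norm{S}^2\big),
\end{aligned}
\end{equation}
where $(\cdot)_+$ is the projection onto $\X$. They prove that, for small $\mu$ and near $\K$, minimizing their envelope over $\M$ has the same stationary points as the original problem.

Their approach presupposes a cheap projection. For a semidefinite constraint, the projection is an eigendecomposition, and it is the only step in \eqref{eq:FB} that is not a rational operation on the data. The exact augmented Lagrangians for semidefinite programs in \cite{FL,Dol} contain the same projection, and the envelope method of \cite{DO} relies on proximal mappings. The projection can be approximated by a sequence of matrix products or inversions \cite{Hig,KHGY}, but the length of that sequence grows with the required accuracy.

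The known ways around the eigendecomposition each give up something. Factorizations and squared slack variables \cite{BM,LFF} are polynomial, but they create stationary points that are not stationary for \eqref{NCP}. Levin, Kileel and Boumal \cite[Theorem 2.4]{LKB} show that this happens for every smooth parametrization of a set whose tangent cones are not all subspaces. Barrier methods \cite{DS} and the rational matrix penalty of PENNON \cite{KS} need only Cholesky factorizations, but they reach a solution only as a parameter tends to zero or as a multiplier is updated. This leaves the following question.
\begin{quote}
Is there one fixed smooth function, free of eigenvalues and of spurious stationary points, that removes the semidefinite constraint from \eqref{NCP}? How cheap can it be?
\end{quote}

We give such a function. For $X,S\in\E$ and $t\in\R$, set
\begin{equation}\label{eq:YH}
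\begin{gathered}
Y:=X+S+2tI,\qquad H:=(S+tI)Y^{-1}(S+tI),\\
\rho:=\frac{\norm{XS}}{(1+\norm X^2+\norm S^2)^{1/2}},\qquad w:=t^2+\frac{\rho^2}{1000\,n}.
\end{gathered}
\end{equation}
On the open set where $Y\succ0$, define the rational function
\begin{equation}\label{eq:phi}
\phi(X,S,t):=\tfrac12\big(\norm H^2-\norm S^2+w^2\norm{Y^{-1}}^2+t^2\big).
\end{equation}
The \emph{rational semi-envelope} of \eqref{NCP} is
\begin{equation}\tag{RSE}\label{RSE}
\min_{X\in\M,\ t\in\R}\quad \psi_\mu(X,t):=f(X)+\frac1\mu\,\phi\big(X,\mu G(X),t\big),
\end{equation}
with $\psi_\mu=+\infty$ where $Y\not\succ0$. As in \cite{HLTX}, computing $G(X)$ requires one $p\times p$ linear system. After that, one Cholesky factorization of $Y$ tests the domain and, with a fixed number of triangular solves and matrix products, yields $\phi$ and $\nabla\phi$. Our results are as follows.
\begin{itemize}
\item \emph{No spurious stationary points.} If $p=0$, $\norm{\nabla^2f}\le L$ and $\mu\le1/(20L)$, then the projected gradient residual is at most $14\norm{\nabla\psi_\mu}$ on the whole domain, in every dimension (Theorem \ref{thm:global}). Under Assumption \ref{A} and for small $\mu$, a linear bound of this kind holds near $\K\times\{0\}$ (Theorem \ref{thm:main}). Neither bound assumes strict complementarity.
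\item \emph{Exactness.} In the latter setting, the stationary points of \eqref{RSE} are exactly the strictly complementary stationary points of \eqref{NCP}. Local minimality and second-order conditions are preserved at these points (Theorem \ref{thm:second}). The other stationary points of \eqref{NCP} lie on the boundary of the domain, and no other boundary point can be approached within the relevant level set (Proposition \ref{prop:level}).
\item \emph{An algorithm.} In the same setting, a gradient method that uses no second derivatives needs $\mathcal O(\varepsilon^{-2})$ factorizations if all stationary points are strictly complementary, and $\mathcal O(\varepsilon^{-7})$ in general (Theorem \ref{thm:alg}). The constants depend on the instance. The second exponent is worse than the $\mathcal O(\varepsilon^{-2})$ eigendecompositions of \cite{HLTX}.
\item \emph{A matching lower bound.} For $\E=\Sn$ and $p=0$, an exact algebraic reformulation with $k\le n$ sign tests has at least $2^{n-k}$ minimizers on some projection problem, however many variables it uses (Theorem \ref{thm:lower}). Our envelope uses $n$ tests, namely the pivots of $Y$.
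\end{itemize}

Several ingredients of \eqref{eq:phi} are classical. For $Z=X-S$ we have $(S-X)_+=\frac12(|Z|-Z)$, and $H$ results from replacing $|Z|$ by one Heron-type step $\frac12(Y+ZY^{-1}Z)$; see \cite{Hig} for such iterations. For $t=0$, the matrix $S-H$ is the parallel sum of $X$ and $S$ \cite{AD}. Exact penalties with barrier terms appear in \cite{DG}, and a regularization parameter is treated as a variable in \cite{HN}. What is new is that a single step suffices, although it can be a poor approximation of $|Z|$ and the matrices involved do not commute. The reason is the identity in Lemma \ref{lem:id}. The lower bound applies a theorem of Parusi\'nski and Szafraniec \cite{PS}. It is related to Rabin's bound on the number of tests needed to recognize an orthant \cite{Rab}.

Section 2 fixes notation and the notions of stationarity. Section 3 analyzes the envelope and the gradient method, and Section 4 proves the lower bound. Section 5 concludes.

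\section{Preliminary}

\subsection{Notation}
For matrices, $\inner{\cdot,\cdot}$ and $\norm\cdot$ are the Frobenius inner product and norm, and $\norm\cdot_2$ is the spectral norm. Linear operators on $\E$ carry the induced norm. Gradients and normal cones are taken in $\E$, and $\nabla c(X):\R^p\to\E$ is the transposed Jacobian. The orthogonal projector onto the null space of $\nabla c(X)\tp$ is $\mathcal P_X$.

If $A,C\in\E$, then $\E$ contains $AC+CA$ and $ACA$. It also contains every polynomial in $A$, hence $A_+$, $|A|$ and, when it exists, $A^{-1}$. Consequently $A_+$ is the projection of $A$ onto $\X$, and
\[
\mathcal N_\X(X)=\{-Z: Z\in\X,\ XZ=0\}.
\]
For $A,C\succeq0$ we use $\inner{A,C}\ge0$ and the two inequalities
\begin{equation}\label{eq:psd}
\norm{AC}^2\le\norm A_2\norm C_2\inner{A,C},\qquad \norm{A-(A-C)_+}^2\le\inner{A,C}.
\end{equation}
The first follows from $\norm{A^{1/2}C^{1/2}}^2=\inner{A,C}$. For the second, put $P=(A-C)_+$ and $P'=(C-A)_+$. Then $A-P=C-P'$ and $\inner{P,P'}=0$, so $\norm{A-P}^2=\inner{A,C}-\inner{A,P'}-\inner{P,C}$.

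\subsection{Stationarity}

\begin{defin}
A point $X\in\K$ is a stationary point of \eqref{NCP} if, for some $\lambda\in\R^p$, the matrix $Z=\nabla f(X)+\nabla c(X)\lambda$ satisfies $Z\succeq0$ and $XZ=0$. It is strictly complementary if, in addition, $X+Z\succ0$. A point $X\in\X$ is $\varepsilon$-stationary if
\[
\norm{c(X)}\le\varepsilon\quad\text{and}\quad\dist\big(0,\nabla f(X)+\mathrm{range}(\nabla c(X))+\mathcal N_\X(X)\big)\le\varepsilon .
\]
\end{defin}

Nondegeneracy implies Robinson's constraint qualification, so local minimizers are stationary \cite{BS}. For linear semidefinite programs, strict complementarity is a generic property \cite{AHO}. We describe second-order behavior at a stationary point $X^*$ by
\[
q(X^*):=\liminf_{X\to X^*,\ X\in\K\setminus\{X^*\}}\frac{f(X)-f(X^*)}{\norm{X-X^*}^2}.
\]
Thus $q(X^*)\ge0$ is a second-order necessary condition, and $q(X^*)>0$ means quadratic growth.

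\begin{defin}
Let $X\in\M$ and $\psi_\mu(X,t)<\infty$. Put $\grad\psi_\mu:=(\mathcal P_X\nabla_X\psi_\mu,\ \partial_t\psi_\mu)$. The pair $(X,t)$ is a stationary point of \eqref{RSE} if $\grad\psi_\mu(X,t)=0$.
\end{defin}

\section{Rational Semi-Envelope for \eqref{NCP}}

Section \ref{sec:const} introduces the constants and the neighborhood in which we work. Section \ref{sec:basic} studies the function $\phi$, which does not depend on $f$ or $c$. Section \ref{sec:equiv} compares \eqref{RSE} with \eqref{NCP}, and Section \ref{sec:alg} treats the gradient method.

\subsection{Basic constants}\label{sec:const}

Let Assumption \ref{A} hold. For $X\succeq0$ we have $\inner{D,Q(X)D}=2\norm{X^{1/2}D}^2$. Hence $Q(X)$ is positive semidefinite with null space $\{D\in\E:XD=0\}$. Splitting $D$ into its positive and negative parts shows that this null space is the span of $\mathcal N_\X(X)$, that is, $\mathrm{lin}(\mathcal T_\X(X))^\perp$. Nondegeneracy therefore gives $\nabla c\tp Q\nabla c\succ0$ on $\K$. By compactness there are $\delta,\sigma>0$ with
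\begin{equation}\label{eq:sigma}
\nabla c(X)\tp Q(X)\nabla c(X)\succeq\sigma I_p\qquad\text{on }\ \mathcal U:=\{X\in\E:\dist(X,\K)\le\delta\}.
\end{equation}
The mapping $G$ is twice continuously differentiable near $\mathcal U$. It can be written as $G=\nabla f+\nabla c\,\lambda$ with a continuous function $\lambda(\cdot)$, and
\begin{equation}\label{eq:orth}
\nabla c(X)\tp Q(X)G(X)=0\qquad\text{for all }X\in\mathcal U .
\end{equation}

Table \ref{tab} lists the remaining notation. The letter $C$ denotes positive constants that depend only on $f$, $c$ and $\E$, and may change from line to line. We take $\theta\le\min\{1,\delta/3\}$ and $0<\mu\le\mu_{\max}\le\theta/(2M_G)$. The proofs impose finitely many further smallness conditions, first on $\theta$ and then on $\mu_{\max}$. All statements under Assumption \ref{A} refer to one such choice.

\begin{table}[h]
\centering
\begin{tabular}{cl}
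\toprule
\textbf{Notation}&\textbf{Definition}\\
\midrule
$M_G$&$1+\max_{X\in\mathcal U}\norm{G(X)}$\\[2pt]
$T_\mu(X)$&$(X-\mu G(X))_+$\\[2pt]
$r_\mu(X)$&$\norm{X-T_\mu(X)}$\\[2pt]
$\K_\theta$&$\{X\in\M:\dist(X,\K)<\theta\}$\\[2pt]
$\D$&$\{(X,t): X\in\K_\theta,\ |t|<\theta,\ X+\mu G(X)+2tI\succ0\}$\\[2pt]
$\Lv$&$\{(X,t)\in\D:\psi_\mu(X,t)\le1+\max_\K f\}$\\
\bottomrule
\end{tabular}
\caption{Notation for the analysis. Evaluating $\psi_\mu$ does not require $T_\mu$ or $r_\mu$.}\label{tab}
\end{table}

Note that $(X,\frac34\theta)\in\D$ for every $X\in\K_\theta$. The next lemma recalls from \cite{HLTX} that $r_\mu/\mu$ measures stationarity. We include the proof for our variant of $G$.

\begin{lem}\label{lem:res}
Let Assumption \ref{A} hold and $X\in\K_\theta$. Then $r_\mu(X)=0$ if and only if $X$ is a stationary point of \eqref{NCP}, and in that case $Z=G(X)$. In general, $r_\mu(X)\le2\theta$ and $T_\mu(X)$ is $(Cr_\mu(X)/\mu)$-stationary.
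\end{lem}
\begin{proof}
The equation $r_\mu(X)=0$ says that $X\in\X$ and $-G(X)\in\mathcal N_\X(X)$, which implies stationarity. Conversely, at a stationary point $Q(X)Z=0$, so $J(X)Z=Z$. Since $J(X)\nabla c(X)=0$, we get $Z=G(X)$ and hence $r_\mu(X)=0$.

In general, $r_\mu(X)\le\dist(X,\X)+\mu M_G\le2\theta$, so $T=T_\mu(X)$ lies in $\mathcal U$. The last claim follows from $0\in G(X)+(T-X)/\mu+\mathcal N_\X(T)$, from $c(X)=0$, and from the Lipschitz continuity of $G$ and $c$ on $\mathcal U$.
\end{proof}

\subsection{Basic properties of the rational semi-envelope}\label{sec:basic}

In this subsection $X,S\in\E$ and $t\in\R$ are arbitrary, subject to $Y\succ0$. In addition to \eqref{eq:YH}, define
\[
W:=Y^{-1}(S+tI),\qquad E:=I-W=Y^{-1}(X+tI),
\]
\[
\hH:=E\tp YE,\qquad B:=w^2Y^{-3},\qquad U:=WHW\tp+B,\qquad V:=EHE\tp+B .
\]
The matrices $H=W\tp YW$, $\hH$, $B$, $U$ and $V$ belong to $\E$ and are positive semidefinite. Expanding $\hH=(I-W)\tp Y(I-W)$ gives
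\begin{equation}\label{eq:HH}
\hH-H=X-S .
\end{equation}
We also need the scalars
\[
r:=\norm{X-(X-S)_+},\qquad\beta:=w^2\norm{Y^{-1}}^2=\inner{B,Y},\qquad\zeta:=\frac{\rho\,w\norm{Y^{-1}}^2}{1000\,n}.
\]

We first compute $\nabla\phi$ and bound the terms that come from differentiating $\rho$.

\begin{lem}\label{lem:grad}
With $(e_X,e_S):=\frac{w\norm{Y^{-1}}^2}{1000n}\nabla(\rho^2)$, we have
\begin{equation}\label{eq:grad}
\begin{gathered}
\nabla_X\phi=-U+e_X,\qquad\nabla_S\phi=H-V-S+e_S,\\
\partial_t\phi=\tr(H-U-V)+2tw\norm{Y^{-1}}^2+t .
\end{gathered}
\end{equation}
Moreover,
\begin{equation}\label{eq:pert}
\rho\le3r,\qquad\norm{(e_X,e_S)}\le3\zeta,\qquad\norm{e_X}\le4\norm S\zeta,\qquad\zeta\le\tfrac1{100}\,\rho^{1/3}\norm B^{2/3}.
\end{equation}
\end{lem}
\begin{proof}
Put $\widetilde X=X+tI$ and $\widetilde S=S+tI$. Differentiating $H=\widetilde S(\widetilde X+\widetilde S)^{-1}\widetilde S$ gives
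\[
dH=d\widetilde S-E\tp(d\widetilde S)E-W\tp(d\widetilde X)W .
\]
Also $\frac12d\beta=-\inner{B,d\widetilde X+d\widetilde S}+w\norm{Y^{-1}}^2dw$. These two formulas yield \eqref{eq:grad}.

Let $\nu=(1+\norm X^2+\norm S^2)^{1/2}$. The differential of $XS/\nu$ is
\[
\big((dX)S+X\,dS\big)/\nu-XS\,d\nu/\nu^2 .
\]
Since $\norm{XS}\le\norm X\norm S\le\nu^2/2$, the function $\rho$ is $\frac32$-Lipschitz in $(X,S)$ and $2\norm S$-Lipschitz in $X$. This gives the second and third inequalities. The function $\rho$ vanishes at $((X-S)_+,(S-X)_+)$, which is at distance $\sqrt2\,r$ from $(X,S)$. This gives the first.

For the fourth we may assume $\rho>0$. H\"older's inequality gives
\[
w\norm{Y^{-1}}^2=w^{-1/3}\tr B^{2/3}\le w^{-1/3}n^{2/3}\norm B^{2/3},
\]
and the definition of $w$ gives $w^{-1/3}\le10\,n^{1/3}\rho^{-2/3}$.
\end{proof}

The next lemma is the core of the analysis. It expresses a sum of nonnegative terms through the derivatives of $\phi$, and shows that this sum controls $V$, $B$ and $r$.

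\begin{lem}\label{lem:id}
Put $\Gamma:=\inner{U,\hH}+\inner{U,V}+\beta$ and $\eta:=(\norm{H-U}^2+\Gamma+t^2)^{1/2}$. Then
\begin{equation}\label{eq:id}
\eta^2=\inner{H-U-V,\ S-U}+t\,\partial_t\phi+2\rho\zeta ,
\end{equation}
and
\begin{equation}\label{eq:ctrl}
\norm V^2\le4\Gamma,\qquad\norm B\le\eta,\qquad r\le\norm{S-U}+\sqrt2\,\eta .
\end{equation}
\end{lem}
\begin{proof}
We have $\widetilde S=YW=W\tp Y$ and $\widetilde X=YE=E\tp Y$. The matrices $W$ and $E$ commute and sum to $I$. Therefore
\[
W\tp\widetilde XW+E\tp\widetilde SE=YWE(W+E)=YW-YW^2=\widetilde S-H .
\]
Taking the inner product with $H$ and adding $\inner{B,Y}=\beta$, we find
\[
\inner{U,\widetilde X}+\inner{V,\widetilde S}=\inner{H,\widetilde S}-\norm H^2+\beta .
\]
Equivalently, $t\tr(H-U-V)=\norm H^2+\inner{U,X}+\inner{V-H,S}-\beta$. We insert this in \eqref{eq:grad}, use $2t^2w\norm{Y^{-1}}^2=2\beta-2\rho\zeta$, and eliminate $X$ by \eqref{eq:HH}. The result is
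\[
t\,\partial_t\phi+2\rho\zeta=\inner{H-U,H-S}+\inner{U,\hH}+\inner{V,S}+\beta+t^2 .
\]
Writing $S=U+(S-U)$ on the right gives \eqref{eq:id}.

Because $EW=WE$, we also have
\[
\inner{EHE\tp,H}=\tr\big(H\,(WE)\tp Y(WE)\big)=\inner{WHW\tp,\hH}.
\]
From $H=(I-E)\tp Y(I-E)$ we get $H\preceq2Y+2\hH$, so $\inner{B,H}\le2\beta+2\inner{B,\hH}$. Together these give $\inner{V,H}\le2\inner{U,\hH}+2\beta$. In the same way, $V=(I-W)H(I-W)\tp+B\preceq2H+2U$. Since $V\succeq0$, it follows that
\[
\norm V^2\le2\inner{V,H}+2\inner{V,U}\le4\Gamma .
\]
Next, $U\succeq B\succeq 0$ and $V\succeq B$ imply $\norm B^2\le\inner{U,V}\le\eta^2$.

Finally, the map $R(A):=A-A_+$ is nonexpansive. By \eqref{eq:HH},
\[
X-(X-S)_+=(S-U)+\big[\hH-(\hH-U)_+\big]+\big[R(\hH-H)-R(\hH-U)\big].
\]
By \eqref{eq:psd}, the two brackets have norms at most $\sqrt\Gamma$ and $\norm{H-U}$. Their sum is at most $\sqrt2\,\eta$.
\end{proof}

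We can now bound all relevant quantities by the part of the gradient of the envelope that contains no second derivative of the data.

\begin{prop}\label{prop:key}
Let $N:=\norm{(S+\nabla_X\phi,\ \partial_t\phi)}$. Whenever $Y\succ0$,
\[
r\le7N,\qquad\norm{\nabla_S\phi}\le10N,\qquad|t|\le\eta\le4N,\qquad\norm{S-U}\le\tfrac65N,\qquad\norm{e_X}\le\norm SN .
\]
\end{prop}
\begin{proof}
Put $N_0=\norm{(S-U,\partial_t\phi)}$. By \eqref{eq:ctrl} we have $\norm{H-U-V}\le\norm{H-U}+2\sqrt\Gamma$, and hence $\norm{H-U-V}^2+t^2\le5\eta^2$. Lemmas \ref{lem:grad} and \ref{lem:id} now give
\[
\eta^2\le\sqrt5\,\eta N_0+2\rho\zeta,\qquad\rho\le3r\le3(N_0+\sqrt2\,\eta),\qquad\zeta\le\tfrac1{100}\rho^{1/3}\eta^{2/3}.
\]
If $\eta>3N_0$, then $\rho\le5.25\,\eta$ and $\zeta\le0.02\,\eta$. This gives $\eta^2\le(0.75+0.21)\eta^2$, which is impossible.

Thus $\eta\le3N_0$. It follows that $r\le5.25N_0$, $\rho\le16N_0$ and $\zeta\le N_0/18$. By \eqref{eq:pert} we get $\norm{(e_X,e_S)}\le N_0/6$, so $N_0\le\frac65N$. Moreover,
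\[
\norm{\nabla_S\phi}=\norm{(H-U-V)-(S-U)+e_S}\le\big(3\sqrt5+\tfrac76\big)N_0\le8N_0 .
\]
All five bounds follow.
\end{proof}

To handle equality constraints, we need to know that $\nabla_X\phi$ is almost annihilated by $X$. This plays the role of the near-orthogonality lemma in \cite{HLTX}.

\begin{lem}\label{lem:normal}
If $\norm X\le\bar R$, $\norm S\le\theta$ and $|t|\le\theta\le1$, then $\norm{X\,\nabla_X\phi}\le C_0\sqrt\theta\,N$, where $C_0$ depends only on $n$ and $\bar R$.
\end{lem}
\begin{proof}
Since $\norm{Xe_X}\le\bar R\theta N$, it suffices to bound $\norm{XU}$. Note that $\norm U\le\theta+\frac65N$.

Suppose first that $N\le\theta$, so that $\norm U\le3\theta$. By \eqref{eq:HH} and Proposition \ref{prop:key}, $\norm{X-\hH}=\norm{S-H}\le6N$. In particular $\norm{\hH}\le\bar R+6$. Using \eqref{eq:psd} and $\inner{\hH,U}\le\eta^2$, we obtain
\[
\norm{XU}\le\norm{\hH U}+18\theta N\le4\sqrt{3\theta(\bar R+6)}\,N+18\theta N .
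\]

Suppose now that $N>\theta$, so that $\norm U\le3N$. Keep $\widetilde S$ and $w$ fixed and consider
\[
h(A):=\tfrac12\norm{\widetilde SA^{-1}\widetilde S}^2+\tfrac12w^2\norm{A^{-1}}^2\qquad(A\succ0).
\]
This function is convex, since inversion is matrix convex and $\norm\cdot^2$ is convex and monotone on positive semidefinite matrices. It satisfies $\nabla h(Y)=-U$ and $\inner{Y,U}=\norm H^2+\beta=2h(Y)$. From $\rho\le\norm S$ we get $w\le2\theta^2$. Together with $\norm{\widetilde S}_2\le2\theta$, this gives $h(Y+\theta I)\le10n\theta^2$. By convexity,
\[
\inner{Y,U}\le2h(Y+\theta I)+2\theta\tr U\le26\,n\theta N .
\]
Since $\norm{X-Y}_2\le3\theta$, inequality \eqref{eq:psd} yields $\norm{XU}\le\sqrt{78\,n\theta(\bar R+3)}\,N+9\theta N$.
\end{proof}

The last lemma of this subsection concerns the values of $\phi$.

\begin{lem}\label{lem:val}
\begin{enumerate}
\item Whenever $Y\succ0$, we have $2\phi\ge\norm{(S-X)_+}^2-\norm S^2+\beta+t^2$.
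\item If $X,S\succeq0$ and $XS=0$, then $\phi$, $N$ and $\nabla_S\phi$ tend to zero as $t\downarrow0$. If also $X+S\succ0$, they vanish at $t=0$.
\item Let $X^*,S^*\succeq0$ satisfy $X^*S^*=0$ and $X^*+S^*\succ0$. Then $\phi(X,S,0)\le o(1)\norm{XS}^2$ as $(X,S)\to(X^*,S^*)$ with $X\succeq0$.
\end{enumerate}
\end{lem}
\begin{proof}
1. By \eqref{eq:HH}, $H\succeq S-X$. Hence $\inner{H,(S-X)_+}\ge\norm{(S-X)_+}^2$, and so $\norm H\ge\norm{(S-X)_+}$.

2. Here $\rho=0$, $w=t^2$ and $Y\succeq2tI$. Thus $e_X=e_S=0$, while $B$, $\beta$ and $tw\norm{Y^{-1}}^2$ tend to zero. In a common eigenbasis of $X$ and $S$, an eigenvalue pair $(x,s)$ gives the eigenvalue $\omega=(s+t)/(x+s+2t)\in[0,1]$ of $W$. The corresponding eigenvalues of $H$, $U-B$ and $V-B$ are
\[
(s+t)\omega,\qquad(s+t)\omega^3,\qquad(s+t)\omega(1-\omega)^2 .
\]
If $s=0$, all three tend to zero. If $s>0$, then $x=0$ and $\omega\to1$. Hence $H\to S$, $U\to S$ and $V\to0$, and the limits follow from \eqref{eq:grad}. The last assertion follows by continuity.

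3. Let $\Xi=Y^{-1/2}XY^{-1/2}\succeq0$ and $\kappa=\max\{0,\norm\Xi_2-1\}$. At $(X^*,S^*)$ the matrix $\Xi$ is a projector, so $\kappa\to0$. For $\xi\in[0,1+\kappa]$ we have $\xi^2-\xi\le\kappa\xi^2$. Since $\hH=Y^{1/2}\Xi^2Y^{1/2}$, this gives $\hH-X\preceq\kappa\hH$. Therefore
\[
\tfrac12\big(\norm H^2-\norm S^2\big)\le\inner{H,H-S}=\inner{H,\hH-X}\le\kappa\inner{H,\hH}=\kappa\norm{Y^{-1/2}XSY^{-1/2}}^2 .
\]
Finally, $Y^{-1}$ stays bounded and $\beta=\mathcal O(\norm{XS}^4)$.
\end{proof}

\subsection{Equivalence between \eqref{NCP} and \eqref{RSE}}\label{sec:equiv}

From now on $S=\mu G(X)$, so that $r=r_\mu(X)$. Define
\begin{equation}\label{eq:d}
d(X,t):=\big(\mathcal P_X(S+\nabla_X\phi),\ \partial_t\phi\big).
\end{equation}
Since $\mathcal P_X\nabla f(X)=\mathcal P_XG(X)$, the chain rule gives
\begin{equation}\label{eq:chain}
\mu\grad\psi_\mu=d+\big(\mu\,\mathcal P_X\nabla G(X)\nabla_S\phi,\ 0\big),
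\end{equation}
where $\nabla G$ is the transposed Jacobian of $G$.

We begin with the case without equality constraints. Here $G=\nabla f$, and Assumption \ref{A} is not needed.

\begin{theo}\label{thm:global}
Let $p=0$. Suppose that $f$ is twice continuously differentiable with $\norm{\nabla^2f}\le L$ on $\E$, and that $0<\mu\le1/(20L)$. At every $(X,t)$ with $X+\mu\nabla f(X)+2tI\succ0$,
\[
\frac{r_\mu(X)}\mu\le14\norm{\nabla\psi_\mu(X,t)},\qquad\frac{|t|}\mu\le8\norm{\nabla\psi_\mu(X,t)},\qquad\psi_\mu(X,t)\ge f(T_\mu(X)).
\]
The stationary points of $\psi_\mu$ are exactly the pairs $(X,0)$ with $X$ a strictly complementary stationary point of \eqref{NCP}. At these points $\psi_\mu(X,0)=f(X)$.
\end{theo}
\begin{proof}
Here $\norm d=N$. By \eqref{eq:chain} and Proposition \ref{prop:key},
\[
\mu\norm{\nabla\psi_\mu}\ge(1-10\mu L)N\ge N/2,
\]
and the first two bounds follow. Lemma \ref{lem:val}(1) gives $\psi_\mu\ge\psi_\mu^{\rm FB}$, and $\psi^{\rm FB}_\mu(X)\ge f(T_\mu(X))$ because $\mu\le1/L$.

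At a stationary point of $\psi_\mu$ we thus have $r_\mu(X)=0$ and $t=0$. The condition $Y\succ0$ is then strict complementarity. The converse and the equality of values follow from Lemma \ref{lem:val}(2).
\end{proof}

The following theorem extends this result to nonconvex equality constraints.

\begin{theo}\label{thm:main}
Let Assumption \ref{A} hold and $0<\mu\le\mu_{\max}$.
\begin{enumerate}
\item On $\D$ we have $N\le C\norm d$ and $\norm{\mu\grad\psi_\mu-d}\le\frac12\norm d$. Consequently,
\[
r_\mu(X)+|t|\le C\mu\norm{\grad\psi_\mu(X,t)}.
\]
\item The stationary points of \eqref{RSE} in $\D$ are exactly the pairs $(X,0)$ with $X$ a strictly complementary stationary point of \eqref{NCP}. At these points $\psi_\mu(X,0)=f(X)$.
\item A point $X\in\K_\theta$ is stationary for \eqref{NCP}, strictly complementary or not, if and only if there are $(X_k,t_k)\in\D$ with $X_k\to X$ and $\grad\psi_\mu(X_k,t_k)\to0$.
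\end{enumerate}
\end{theo}
\begin{proof}
Write $A=S+\nabla_X\phi$ and decompose $A=\mathcal P_XA+\nabla c(X)\xi$. We apply $\nabla c(X)\tp Q(X)$, which annihilates $S$ by \eqref{eq:orth}. This gives
\[
\big(\nabla c\tp Q\nabla c\big)\xi=\nabla c\tp Q\,\nabla_X\phi-\nabla c\tp Q\,\mathcal P_XA .
\]
By Lemma \ref{lem:normal}, $\norm{Q(X)\nabla_X\phi}\le2\norm{X\nabla_X\phi}\le C\sqrt\theta N$. Hence \eqref{eq:sigma} yields $\norm\xi\le C\norm d+C\sqrt\theta N$, and so
\[
N\le\norm d+C\norm\xi\le C\norm d+C\sqrt\theta\,N .
\]
For small $\theta$ the last term can be absorbed, which proves $N\le C\norm d$. By \eqref{eq:chain} and Proposition \ref{prop:key},
\[
\norm{\mu\grad\psi_\mu-d}\le C\mu N\le C\mu\norm d .
\]
This is at most $\frac12\norm d$ when $\mu_{\max}$ is small. Since $r+|t|\le11N$, part 1 follows.

By part 1 and Lemma \ref{lem:res}, a stationary point of \eqref{RSE} in $\D$ has $t=0$ and $X$ stationary. The condition $Y\succ0$ then means strict complementarity. Part 1 and the continuity of $r_\mu$ also give the ``if'' direction of part 3. The remaining claims follow from Lemma \ref{lem:val}(2) and \eqref{eq:chain}, with $X_k=X$ and $t_k\downarrow0$ in part 3.
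\end{proof}

Next we compare function values. The following proposition also shows that a descent method cannot be trapped at a nonstationary point on the boundary of the domain. This is the purpose of the term $\rho^2/(1000n)$ in $w$.

\begin{prop}\label{prop:level}
Let Assumption \ref{A} hold and $0<\mu\le\mu_{\max}$.
\begin{enumerate}
\item For every $(X,t)\in\D$ there is $X'\in\K$ with $\norm{X'-X}\le Cr$ and
\begin{equation}\label{eq:low}
\psi_\mu(X,t)\ge f(X')+\frac{r^2+t^2+\beta}{4\mu}.
\end{equation}
Moreover, $\inf_{\D}\psi_\mu=\min_\K f$.
\item The set $\Lv$ contains $(X,\mu M_G)$ for every $X\in\K$. All its points satisfy $\dist(X,\K)\le\theta/2$ and $|t|\le\theta/2$.
\item Every point of $\overline{\Lv}\setminus\Lv$ has the form $(X,0)$, where $X$ is a stationary point of \eqref{NCP} that is not strictly complementary.
\end{enumerate}
\end{prop}
\begin{proof}
1. Let $T=T_\mu(X)\in\mathcal U$. For $\xi\in\R^p$, put
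\[
X(\xi):=(I+\nabla c(T)\xi)\,T\,(I+\nabla c(T)\xi)=T+Q(T)\nabla c(T)\xi+\mathcal O(\norm\xi^2).
\]
This matrix lies in $\X$. At $\xi=0$, the map $\xi\mapsto c(X(\xi))$ has norm at most $Cr\le C\theta$, and its Jacobian is $\nabla c(T)\tp Q(T)\nabla c(T)\succeq\sigma I_p$. Its second derivatives are bounded on the unit ball, uniformly in $T$. For small $\theta$, the inverse function theorem therefore provides a zero $\xi$ with $\norm\xi\le Cr$. Set $X'=X(\xi)\in\K$, so that $\norm{X'-X}\le Cr$.

By \eqref{eq:orth}, $\inner{G(T),Q(T)\nabla c(T)\xi}=0$. Hence $|\inner{G(X),X'-T}|\le Cr^2$. The function $f+\lambda(X)\tp c$, with $\lambda(X)$ fixed, agrees with $f$ at $X$ and $X'$ and has gradient $G(X)$ at $X$. Thus
\[
f(X')\le f(X)+\inner{G(X),T-X}+Cr^2=\psi^{\rm FB}_\mu(X)-\frac{r^2}{2\mu}+Cr^2 .
\]
For small $\mu_{\max}$, this and Lemma \ref{lem:val}(1) prove \eqref{eq:low}. In particular, $\inf_{\D}\psi_\mu\ge\min_\K f$. Equality follows from Lemma \ref{lem:val}(2), applied at a global minimizer.

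2. For $X\in\K$ and $t=\mu M_G$ we have $Y\succeq tI$, $\norm{S+tI}_2\le2t$ and $w\le2t^2$. Hence $\psi_\mu(X,t)\le f(X)+C\mu$. On $\Lv$, inequality \eqref{eq:low} gives $r^2+t^2+\beta\le C\mu$, and $\dist(X,\K)\le Cr$. Both claims follow for small $\mu_{\max}$.

3. By part 2 and continuity, a limit point of $\Lv$ outside $\Lv$ has a singular $Y\succeq0$. Since $\beta=w^2\norm{Y^{-1}}^2$ is bounded on $\Lv$, this point has $w=0$. Thus $t=0$, $XS=0$ and $X+S\succeq0$. The matrices $X$ and $S$ then commute, and both are positive semidefinite. So $X$ is stationary and $X+S$ is singular.
\end{proof}

The envelope is twice continuously differentiable on its domain, and it is analytic when $f$ and $c$ are. Its Riemannian Hessian on $\M\times\R$ correctly classifies its stationary points.

\begin{theo}\label{thm:second}
Let Assumption \ref{A} hold, let $0<\mu\le\mu_{\max}$, and let $X^*$ be a strictly complementary stationary point of \eqref{NCP}.
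\begin{enumerate}
\item The point $X^*$ is a local minimizer of \eqref{NCP} if and only if $(X^*,0)$ is a local minimizer of \eqref{RSE}.
\item The Riemannian Hessian of $\psi_\mu$ at $(X^*,0)$ is positive semidefinite if and only if $q(X^*)\ge0$. It is positive definite if and only if $q(X^*)>0$.
\end{enumerate}
\end{theo}
\begin{proof}
Both $r_\mu(X)$ and $\norm{XG(X)}$ are $\mathcal O(\norm{X-X^*})$. In particular, the point $X'$ in \eqref{eq:low} satisfies $\norm{X'-X^*}=\mathcal O(\norm{X-X^*})$. Lemma \ref{lem:val}(3) gives
\begin{equation}\label{eq:up}
\psi_\mu(X,0)\le f(X)+o(1)\norm{XG(X)}^2\qquad\text{as }X\to X^*\text{ in }\K .
\end{equation}

1. The ``only if'' direction follows from \eqref{eq:low}. For the converse, suppose that $A_k\to X^*$ in $\K$ with $f(A_k)<f(X^*)$. Since $\inner{G(X^*),X-X^*}\ge0$ on $\X$, expanding $f+\lambda(X^*)\tp c$ gives a $\gamma>0$ such that
\[
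f(X)\ge f(X^*)-\tfrac\gamma4\norm{X-X^*}^2\qquad\text{for all }X\in\K .
\]
Let $X_k$ minimize $f_k:=f+\gamma\norm{\cdot-A_k}^2$ over $\K$. Then $f_k(X_k)\le f(A_k)<f(X^*)$. This implies $\norm{X_k-A_k}\le\frac12\norm{X_k-X^*}$, so $X_k\to X^*$.

By Lemma \ref{lem:res} applied to $f_k$, the matrix product of $X_k$ and $J(X_k)\nabla f_k(X_k)$ is zero. Since $J$ is linear and independent of the objective, $\norm{X_kG(X_k)}\le C\gamma\norm{X_k-A_k}$. For large $k$, inequality \eqref{eq:up} then gives
\[
\psi_\mu(X_k,0)\le f_k(X_k)<f(X^*)=\psi_\mu(X^*,0).
\]
Hence $(X^*,0)$ is not a local minimizer.

2. Let $2\hat q$ be the smallest eigenvalue of the Hessian. Then $\hat q$ is the lower limit of
\[
\frac{\psi_\mu(X,t)-f(X^*)}{\norm{X-X^*}^2+t^2}
\]
as $(X,t)\to(X^*,0)$ in $\M\times\R$. By \eqref{eq:up}, $\hat q\le q(X^*)$. If $q(X^*)\ge0$, then \eqref{eq:low} gives
\[
\psi_\mu(X,t)-f(X^*)\ge\big(\min\{q(X^*),1\}-o(1)\big)\norm{X'-X^*}^2+\frac{\norm{X-X'}^2+t^2}{C\mu}.
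\]
Hence $\hat q\ge0$, and $\hat q>0$ when $q(X^*)>0$.
\end{proof}

\begin{rem}
An analytic formula in these variables cannot contain the solutions without strict complementarity in its domain. Take $n=1$, $p=0$ and $f(x)=\frac12(x-a)^2$. Suppose that $\Psi(x,t,a)$ is analytic near the origin and that $\Psi(a,0,a)=0$ for $a>0$. Then also $\Psi(a,0,a)=0$ for $a<0$, which is below the optimal value $a^2/2$.
\end{rem}

\subsection{A projected inexact gradient method for solving \eqref{RSE}}\label{sec:alg}

As in \cite{HLTX}, we omit the term of the gradient that contains second derivatives of $f$ and $c$. What remains is the direction \eqref{eq:d}. Start from any $z_0\in\Lv$, for instance $z_0=(X_0,\mu M_G)$ with $X_0\in\K$. Given $z_k=(X_k,t_k)$, set
\begin{equation}\label{eq:alg}
d_k=d(z_k),\qquad z_{k+1}\in\Pi_{\M\times\R}(z_k-\alpha_kd_k),
\end{equation}
where $\Pi$ denotes the set of nearest points. The stepsize $\alpha_k$ is the first of $1,\frac12,\frac14,\dots$ for which
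\begin{equation}\label{eq:armijo}
\alpha_k\norm{d_k}\le\frac\theta5\qquad\text{and}\qquad\psi_\mu(z_{k+1})\le\psi_\mu(z_k)-\frac{\alpha_k}{4\mu}\norm{d_k}^2 .
\end{equation}
Each trial point costs one projection onto $\M$, one evaluation of $f$ and $G$, one Cholesky factorization, and a fixed number of matrix products and triangular solves. If the factorization fails, the trial point is rejected.

\begin{theo}\label{thm:alg}
Let Assumption \ref{A} hold, let $0<\mu\le\mu_{\max}$, and let $z_0\in\Lv$. The iteration \eqref{eq:alg} is well defined, and every accumulation point of $\{X_k\}$ is a stationary point of \eqref{NCP}. For $\varepsilon\in(0,\frac12)$, an iterate with $r_\mu(X_k)\le\mu\varepsilon$ is reached within $\mathcal O(\varepsilon^{-7})$ trial points. If all stationary points of \eqref{NCP} are strictly complementary, then $\mathcal O(\varepsilon^{-2})$ trial points suffice. The hidden constants depend on the problem and on $\mu$.
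\end{theo}
\begin{proof}
In this proof $C$ may depend on $\theta$ and $\mu$. Let $z\in\Lv$ and $y=\min\{1,\lambda_{\min}(Y)\}$. We use the formula in \eqref{RSE} also for $X\notin\M$.

\emph{Local smoothness.} On $\Lv$, both $\norm H$ and $\beta$ are bounded. Hence
\[
\norm{Y^{-1/2}(S+tI)}_2\le C\qquad\text{and}\qquad w\le Cy .
\]
On a ball of radius $y/C$ about $z$, the matrix $Y$ is at least half its value at $z$, while $S+tI$ and $w$ change by $\mathcal O(y)$. So both bounds persist on this ball with a larger constant, and $\norm W_2=\mathcal O(y^{-1/2})$ there. By the product rule, the $j$-th derivatives of $H$ and $wY^{-1}$ are $\mathcal O(y^{-j})$ for $j=0,1,2$. Therefore
\[
\norm{\nabla\psi_\mu}\le C/y\qquad\text{and}\qquad\norm{\nabla^2\psi_\mu}\le C/y^2
\]
on the ball.

\emph{Stepsize.} Theorem \ref{thm:main}(1) gives $\norm d\le C/y$ and $\inner{\nabla\psi_\mu(z),d}\ge\norm d^2/(2\mu)$. Suppose that $\alpha\le y^2/C$ with $C$ large. Then $\alpha\norm d\le\theta/5$, and the trial point $z^+$ lies in the ball above, because $\norm{z^+-z}\le2\alpha\norm d$. Since $d$ is tangent to $\M\times\R$ and $\nabla c$ has full rank on $\mathcal U$, we also have $\norm{z^+-z+\alpha d}\le C\alpha^2\norm d^2$. Taylor's formula yields
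\[
\psi_\mu(z^+)\le\psi_\mu(z)-\frac\alpha{2\mu}\norm d^2+\frac{C\alpha^2}{y^2}\norm d^2 .
\]
Hence \eqref{eq:armijo} holds for all $\alpha\le y^2/C$. By Proposition \ref{prop:level}(2), an accepted point lies in $\D$, and therefore in $\Lv$. By induction the iteration is well defined, and $\alpha_k\ge y_k^2/C$. Since $\psi_\mu\ge\min_\K f$ on $\D$,
\begin{equation}\label{eq:sum}
\sum_{k\ge0}y_k^2\norm{d_k}^2\le C .
\end{equation}

\emph{The strictly complementary case.} By Proposition \ref{prop:level}(3), the set $\Lv$ is compact, so $y_k\ge1/C$. Each iteration then uses a bounded number of trial points. Since $r_\mu(X_k)\le C\norm{d_k}$, the bound $\mathcal O(\varepsilon^{-2})$ follows from \eqref{eq:sum}.

\emph{The general case.} We have $r=\frac12\norm{X+S-|X-S|}$ and $X+S\succeq-2|t|I$. We also have $(X+S)^2-(X-S)^2=2(XS+SX)$. For $A_1,A_2\succeq0$, it is known that $\norm{A_1^{1/2}-A_2^{1/2}}_2\le\norm{A_1-A_2}_2^{1/2}$ \cite[Theorem X.1.1]{Bha}. Together these give
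\[
r\le C\big(|t|+\norm{XS}^{1/2}\big)\le Cw^{1/4}\qquad\text{on }\Lv .
\]
If $y<1$, then $w^2/y^3\le\norm B\le\eta\le C\norm d$. Thus
\[
y^2\norm d^2=\big(y^3\norm d\big)^{2/3}\norm d^{4/3}\ge w^{4/3}r^{4/3}/C\ge r^{20/3}/C .
\]
If $y=1$, the same lower bound follows from $r\le C\norm d$ and $r\le2$. By \eqref{eq:sum}, $\sum_kr_\mu(X_k)^{20/3}\le C$. Hence $r_\mu(X_k)\to0$, and all accumulation points are stationary by Lemma \ref{lem:res}.

At most $C\varepsilon^{-20/3}$ iterations have $r_\mu(X_k)>\mu\varepsilon$. In each of them $y_k\ge w_k/C\ge\varepsilon^4/C$, so each uses $\mathcal O(\log\varepsilon^{-1})$ trial points. This proves the bound $\mathcal O(\varepsilon^{-7})$.
\end{proof}

By Lemma \ref{lem:res}, such an iterate is within $\mu\varepsilon$ of a $C\varepsilon$-stationary point of \eqref{NCP}.

\section{Lower Bound on the Number of Sign Tests}

In its $LDL\tp$ form, the factorization of $Y$ consists of arithmetic operations and $n$ sign tests. In this section we show that these tests cannot be saved, even with arbitrarily many auxiliary variables. We first specify how tests are counted.

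\begin{defin}
A set needs at most $k$ sign tests if it is a finite disjoint union of images of sets of the form
\[
\{v: F(v)=0,\ g_1(v)>0,\dots,g_k(v)>0\},
\]
each taken under a coordinate projection that is injective on that set. Here $F$ is a polynomial mapping and $g_1,\dots,g_k$ are polynomials. A partially defined function needs at most $k$ sign tests if its graph does.
\end{defin}

This covers every function computed by a finite program with arithmetic operations, equality tests, and at most $k$ sign tests in each run. Indeed, each computation path gives one set, with the intermediate results as auxiliary coordinates. A condition $g\ne0$ is written as $ug=1$, and $g\ge0$ splits into $g>0$ and $g=0$. Tests that define the domain are counted, so a retained inequality constraint costs one test. A square root also costs one. The projection onto the semidefinite cone costs at most $n$, since $|Z|$ is the unique symmetric $A$ with $A^2=Z^2$ for which $\det(sI+A)$ has nonnegative coefficients.

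Let $\chi_c$ be the Euler characteristic of a semialgebraic set, computed as the alternating count of cells in a cell decomposition. It is additive and invariant under semialgebraic bijections, and it is the usual Euler characteristic on compact sets \cite[Chapter 4]{vdD}. We use the following known result.

\begin{lem}[{\cite{PS}; see also \cite[Theorem 3.1]{MP}}]\label{lem:PS}
Let $\mathcal V\subset\R^{a}\times\R^{b}$ be a real algebraic set whose fibers $\mathcal V_y$, $y\in\R^b$, are compact. Then there are polynomials $h_1,\dots,h_s$ such that $\chi_c(\mathcal V_y)=\sum_j\sgn h_j(y)$ for all $y\in\R^b$.
\end{lem}

Compactness can be dropped. To see this, embed $\R^a$ in a sphere by stereographic projection and add the point at infinity to every fiber. The new set is algebraic, and $\chi_c$ of each fiber increases by one.

We test reformulations on the objectives $f_A(X):=\frac12\norm{X-A}^2$. The averaging over signs in the proof is the fan argument of real algebra; compare the quadrant example in \cite[Section 2]{MP}.

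\begin{theo}\label{thm:lower}
Let $\E=\Sn$, let $c$ be analytic, and let $\bar X\in\K$ be a nondegenerate point with $\dim\ker\bar X=m\ge1$. Let $\Psi(z,A)$ be a partially defined function on $\R^\ell\times\Sn$ that needs at most $k\le m$ sign tests. Suppose that $\Psi$ is exact in the following sense: for all $A\in\M$ near $\bar X$,
\[
\Psi(\cdot,A)\ge\min_\K f_A,\qquad\text{and equality is attained if }A\succ0 .
\]
Then there are positive definite $A\in\K$, arbitrarily close to $\bar X$, such that
\begin{equation}\label{eq:div}
\chi_c\big(\arg\min\Psi(\cdot,A)\big)\equiv0\pmod{2^{m-k}}.
\end{equation}
For each such $A$ the following hold.
\begin{enumerate}
\item The function $\Psi(\cdot,A)$ has at least $2^{m-k}$ global minimizers, whereas $f_A$ has only one on $\K$.
\item Suppose that $k<m$, that the domain of $\Psi(\cdot,A)$ is open and contractible, and that $\Psi(\cdot,A)$ is continuously differentiable with compact sublevel sets. Then it has a stationary point that is not a global minimizer.
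\end{enumerate}
\end{theo}
\begin{proof}
Let $b_1,\dots,b_m$ be an orthonormal basis of $\ker\bar X$. For $u\in\R^m$ and $\xi\in\R^p$, consider
\[
\big(I+\nabla c(\bar X)\xi\big)\Big(\bar X+\sum_{i=1}^mu_ib_ib_i\tp\Big)\big(I+\nabla c(\bar X)\xi\big).
\]
As in Section \ref{sec:const}, nondegeneracy gives $\nabla c(\bar X)\tp Q(\bar X)\nabla c(\bar X)\succ0$. By the implicit function theorem, there is an analytic function $\xi(u)$ with $\xi(0)=0$ for which this matrix lies in $\M$. Call the resulting matrix $A(u)$. For small $u$, congruence shows that $A(u)\succ0$ if all $u_i>0$, and that $A(u)\notin\K$ if some $u_i<0$.

Let $\mathcal Z_A=\{z:\Psi(z,A)=0\}$. By exactness, $\mathcal Z_{A(u)}$ is the nonempty set of global minimizers in the first case, and it is empty in the second.

In each piece of the graph of $\Psi$, impose that the value is zero, and replace each inequality $g_j>0$ by $s_j^2g_j=1$ with a new variable $s_j$. The resulting algebraic set splits, according to the signs of the $s_j$, into $2^k$ copies of the zero set in that piece. Summing Lemma \ref{lem:PS} over the pieces, we obtain polynomials $h_j$ with
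\[
2^k\chi_c(\mathcal Z_A)=\sum_j\sgn h_j(A)\qquad\text{for all }A .
\]

Choose rationally independent numbers $a_1,\dots,a_m>0$. For $\omega\in\{\pm1\}^m$ and $\tau>0$, put $u_\omega=(\omega_1\tau^{a_1},\dots,\omega_m\tau^{a_m})$. If the convergent power series $h_j(A(u))$ is not zero, it has a unique term $\gamma u^\alpha$ of least weight $\inner{a,\alpha}$. For all small $\tau$, this term determines the sign:
\[
\sgn h_j(A(u_\omega))=(\sgn\gamma)\,\omega^\alpha\qquad\text{for every }\omega .
\]
The sum of $\omega^\alpha$ over all $\omega$ is $0$ or $2^m$. Hence $2^k\sum_\omega\chi_c(\mathcal Z_{A(u_\omega)})$ is divisible by $2^m$. Only $\omega=(1,\dots,1)$ contributes to this sum, which proves \eqref{eq:div}.

Part 1 follows because $\chi_c$ of a finite set is its cardinality. For part 2, suppose that every stationary point is a global minimizer. By the deformation lemma, the domain deformation retracts onto $\{\Psi(\cdot,A)\le\epsilon\}$ for every $\epsilon>0$. For small $\epsilon$, this compact semialgebraic set is homotopy equivalent to $\mathcal Z_A$ \cite{Dur}. Thus $\chi_c(\mathcal Z_A)=1$, contrary to \eqref{eq:div}.
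\end{proof}

For $p=0$ we may take $\bar X=0$ and $m=n$, and the theorem is then sharp. By Theorem \ref{thm:global}, our envelope for $f_A$ with $\mu=1/20$ is exact. It needs $n$ sign tests, and it has exactly one stationary point for every nonsingular $A$. The count $2^{n-k}$ is also attained for every $k\le n$, by $\frac12\norm{LL\tp-A}^2$ on the lower triangular matrices $L$ whose first $k$ diagonal entries are positive. For the unit sphere intersected with the semidefinite cone, which is the first test problem of \cite{HLTX}, the matrices of rank one give $m=n-1$.

\section{Conclusion}

A semidefinite constraint can be removed without eigenvalues and without creating spurious stationary points. Under Assumption \ref{A}, for small $\mu$ and near the feasible set, the rational semi-envelope satisfies a linear error bound for the KKT residual. It recovers the strictly complementary stationary points together with their second-order type, and the remaining stationary points as boundary limits. Without equality constraints and for objectives with bounded Hessian, the error bound is global with absolute constants. On the full semidefinite cone, no exact algebraic reformulation with fewer sign tests preserves the uniqueness of minimizers.

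Two matters are left open. We do not know the best complexity attainable with one factorization per step when strict complementarity fails, and we have no reason to believe that the exponent in Theorem \ref{thm:alg} is sharp. We also report no numerical experiments. The envelope can be ill-conditioned when $Y$ is nearly singular, so its practical cost relative to \eqref{eq:FB} remains to be measured.

\end{document}
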